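\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{On the Parameterized Approximability of Fair Clustering\\ with Many Disjoint Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $(\alpha,\beta)$-fair clustering, the share of each protected group in each cluster must lie between two given quotas. Bandyapadhyay, Fomin and Simonov gave constant-factor approximations for fair $k$-median and $k$-means that respect the quotas exactly, in time exponential in both $k$ and the number $\ell$ of groups. We determine what can be achieved for disjoint groups when $k$ is the only parameter.

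The answer is governed by the product of the approximation factor $\Delta$ and the permitted relative violation $\delta$ of the quotas. In every metric, we compute an $O(\Delta)$-approximation with violation $\delta$ in time $k^{O(k)}(1+1/(\Delta\delta))^k\,\poly(n)$. We also prove a matching lower bound. For constants $0\le\rho<\theta\le1$, an $n^{\rho}$-approximation with violation $n^{-\theta}$ is W[1]-hard, and under the Exponential Time Hypothesis (ETH) it needs time $n^{\Omega((\theta-\rho)k)}$. This holds for points on a line and for the quotas of the standard $80\%$ rule. In particular, exactly fair clustering has no $n^{1-\epsilon}$-approximation in time $f(k)\,\poly(n)$ unless $\mathrm{FPT}=\mathrm{W[1]}$, and none in time $f(k)\,2^{o(\ell)}\,\poly(n)$ under ETH. The lower bounds apply to every nontrivial rule that relaxes proportional representation by fixed multiplicative factors, whereas exact proportionality has a constant-factor approximation in time $k^{O(k)}\,\poly(n)$.
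\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The $k$-median and $k$-means problems ask for $k$ centers and an assignment of $n$ points to them that minimizes the sum of distances or of squared distances. When the points represent people, a cheap clustering may concentrate a demographic group in a few clusters. Chierichetti et al.~\cite{CKLV} proposed to prevent this by constraining the composition of every cluster. Bercea et al.~\cite{Bercea} and Bera et al.~\cite{Bera} formulated the general model, \emph{$(\alpha,\beta)$-fair clustering}. There are $\ell$ groups, and the share of group $i$ in every cluster must lie in $[\beta_i,\alpha_i]$.

The quotas are usually derived from the data. If group $i$ makes up a fraction $\pi_i$ of all points, the $80\%$ rule of the disparate impact doctrine~\cite{Feldman}, as instantiated in~\cite{Bera}, sets $\beta_i=0.8\,\pi_i$ and $\alpha_i=\pi_i/0.8$.

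The polynomial-time constant-factor algorithms of~\cite{Bercea,Bera} miss the quotas by a small additive number of points. Bandyapadhyay, Fomin and Simonov~\cite{BFS} removed the violation by combining coresets with mixed-integer programming. For disjoint groups, they obtain a $(3+\epsilon)$-approximation for fair $k$-median and a $(9+\epsilon)$-approximation for fair $k$-means in time $(k\ell)^{O(k\ell)}\epsilon^{-O(k)}n\log n$. The factor $(k\ell)^{O(k\ell)}$ comes from assigning the points to given centers. Later work on minimum-load clustering~\cite{BFGPS}, outliers~\cite{DGI} and sum of radii~\cite{Gadekar} relies on the same assignment routine.

There are reasons to hope that the dependence on $\ell$ is an artifact. For capacitated and lower-bounded clustering, the framework of~\cite{BFS} is fixed-parameter tractable (FPT) in $k$ alone. Its authors note that the same is true of the assignment problem in the original balance model of~\cite{CKLV}. Moreover, once the $k$ cluster sizes are known, fair assignment with any number of disjoint groups is a minimum-cost flow problem. Thus the whole difficulty lies in choosing $k$ integers. This leads to the following question.

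\begin{quote}
\emph{How well can fair clustering with disjoint groups be approximated in time $f(k)\,\poly(n)$?}
\end{quote}

\subsection{Our Results and Contributions}

We answer this question with matching upper and lower bounds. Throughout the paper, the groups are disjoint, and every statement holds for both $k$-median and $k$-means. A \emph{$(\Delta,\delta)$-approximation} is a clustering that meets the relaxed quotas $(1-\delta)\beta_i$ and $(1+\delta)\alpha_i$, and costs at most $\Delta$ times the best exactly fair clustering. Our first result trades these two errors against running time.

\begin{theorem}\label{thm:alg}
Let $\Delta\ge1$ and $0<\delta\le1$. For any metric, any number of disjoint groups and any feasible quotas, an $(O(\Delta),\delta)$-approximation can be computed in time
\[
k^{O(k)}\Bigl(1+\frac1{\Delta\delta}\Bigr)^{k}\poly(n).
\]
If $\Delta\delta\ge4k^3$, the running time is polynomial. If $\delta\le1/n$, the output is exactly fair.
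\end{theorem}

Our main result is that this trade-off is optimal, even for the most common quotas. For rational constants $0\le a\le1\le b$, where we allow $b=\infty$, the \emph{$(a,b)$-rule} sets $\beta_i=a\pi_i$ and $\alpha_i=\min\{1,b\pi_i\}$. The $(0,\infty)$-rule imposes no constraint, and a rule with $a=1$ or $b=1$ demands exact proportionality. We call every other rule \emph{relaxed}. The $80\%$ rule is the relaxed rule $(4/5,5/4)$.

\begin{theorem}\label{thm:hard}
Fix a relaxed rule and rational constants $0\le\rho<\theta\le1$. Consider fair clustering under this rule, with disjoint groups and points on the real line. Computing an $(n^{\rho},n^{-\theta})$-approximation is W[1]-hard parameterized by $k$. Under ETH, it cannot be done in time $f(k)\,n^{c(\theta-\rho)k+O(1)}$, where $c>0$ is an absolute constant. Both statements hold even if the algorithm may open any number of centers.
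\end{theorem}

\begin{corollary}\label{cor:threshold}
Assume $\mathrm{FPT}\ne\mathrm{W[1]}$, and fix a relaxed rule and rational $\rho,\theta\in[0,1]$. For disjoint groups, an $(O(n^{\rho}),n^{-\theta})$-approximation is computable in time $f(k)\,\poly(n)$ if and only if $\rho\ge\theta$.
\end{corollary}

Taking $\theta=1$, the best factor for exactly fair clustering in FPT time is $n^{1-o(1)}$. In polynomial time we already achieve $O(k^3n)$, so an arbitrary function of $k$ in the running time buys almost nothing. For a constant factor, trying all $n^{O(k)}$ vectors of cluster sizes is optimal under ETH, up to the constant in the exponent.

Next, we show that logarithmically many groups already cause the hardness.

\begin{theorem}\label{thm:few}
Assume ETH, and fix a relaxed rule and $\epsilon\in(0,1)$. For every constant $c$ there are constants $k$ and $\gamma$ with the following property. No $O(n^c)$-time algorithm computes an exactly fair $n^{1-\epsilon}$-approximation on all instances on the line with $k$ centers and at most $\gamma\log n$ disjoint groups. In particular, no such approximation is computable in time $f(k)\,2^{o(\ell)}\,\poly(n)$.
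\end{theorem}

Hence an exponential dependence on the number of groups, as in~\cite{BFS}, is unavoidable. For $\ell=o(\log n/\log\log n)$, the algorithm of~\cite{BFS} runs in time $n^{1+o(1)}$ for every fixed $k$. So the number of groups at which the problem becomes hard is determined up to a factor of about $\log\log n$.

Finally, the hardness depends on the arithmetic of the quotas, and not only on their number. The following result is a simple variant of the mixed-integer program of~\cite{BFS}.

\begin{proposition}\label{prop:easy}
Suppose that the groups are disjoint and the quotas are feasible. If all quotas are integer multiples of $1/q$, an exactly fair $O(1)$-approximation can be computed in time $q^kk^{O(k)}\poly(n)$. Under an $(a,b)$-rule with $a=1$ or $b=1$, it can be computed in time $k^{O(k)}\poly(n)$.
\end{proposition}

Together with Theorem~\ref{thm:hard}, this classifies all $(a,b)$-rules. Exact proportionality admits a constant factor in FPT time, while a tolerance of $1\%$ makes even the factor $n^{1-\epsilon}$ W[1]-hard. Table~\ref{tab:results} summarizes the results.

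\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
\hline
 & factor & violation & time\\
\hline
\cite{Bercea} & $O(1)$ & one point (additive) & $\poly(n)$\\
\cite{DMV}, $k$-median & $O(\log k)$ & none & $n^{O(\ell)}$\\
\cite{BFS} & $O(1)$ & none & $(k\ell)^{O(k\ell)}n\log n$\\
\hline
Thm.~\ref{thm:alg} & $O(k^3n)$ & none & $\poly(n)$\\
Thm.~\ref{thm:alg} & $O(n^{\rho})$ & $n^{-\theta}$ (relative) & $k^{O(k)}n^{(\theta-\rho)k+O(1)}$\\
Thm.~\ref{thm:hard} & $n^{\rho}$ & $n^{-\theta}$ (relative) & $n^{\Omega((\theta-\rho)k)}$ is necessary\\
Thm.~\ref{thm:few} & $n^{1-\epsilon}$ & none & $f(k)\,2^{o(\ell)}\poly(n)$ is impossible\\
\hline
\end{tabular}
\caption{Fair clustering with disjoint groups, for $0\le\rho<\theta\le1$. The last two rows assume ETH.}
\label{tab:results}
\end{table}

\subsection{Comparison with Related Work}

Fair assignment is NP-hard when $k$ is part of the input~\cite{Bercea,Bera}. Cheng et al.~\cite{CMSD} recently proved a constant-factor hardness result for fair $k$-means in polynomial time. These results do not address time $f(k)\,\poly(n)$. In that setting, fair clustering inherits the lower bounds $1+2/e$ and $1+8/e$ of the unconstrained problems under Gap-ETH~\cite{CGKLL}. We are not aware of a published superconstant lower bound parameterized by $k$ for disjoint groups.

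Dai, Makarychev and Vakilian~\cite{DMV} gave an exactly fair $O(\log k)$-approximation for $k$-median in time $n^{O(\ell)}$. Theorem~\ref{thm:few} shows that some exponential dependence on $\ell$ is necessary there as well.

Our lower bounds concern exact fairness and relative violations. They do not apply when each group may miss its quota by one point in each cluster, which allows a constant factor in polynomial time~\cite{Bercea}. They show that this one point separates the factor $O(1)$ from the factor $n^{1-\epsilon}$, even in FPT time.

\subsection{Other Related Work}

Vakilian~\cite{Vakilian} gave a polynomial-time $O(\log k)$-approximation for pairwise fair $k$-median, where the ratio of any two groups in a cluster is bounded. Ganian, Hoang and Wietheger~\cite{GHW} studied the parameterized complexity of fair clustering of discrete vectors.

Our reduction has a number-theoretic core. The idea of obtaining hardness from simultaneous conditions on fractional parts goes back to Lagarias~\cite{Lagarias}. Eisenbrand and Rothvo\ss~\cite{ER} developed it for one-sided rounding. Those are NP-hardness results for numbers written in binary. Our numbers are cluster sizes, so they must be bounded by $f(k)$ times a fixed polynomial.

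\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:tech} outlines the proofs. Section~\ref{sec:alg} contains the algorithms. Section~\ref{sec:embed} reduces an arithmetic problem to fair clustering, and Section~\ref{sec:hard} uses it to prove the lower bounds. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a set $P$ of $n$ points and a set of candidate centers in a metric space with distance $d$, an integer $k$, a partition of $P$ into nonempty groups $P_1,\dots,P_\ell$, and rational quotas $0\le\beta_i\le\alpha_i\le1$. Several points may share a position. We write $\pi_i=|P_i|/n$ and $[t]=\{1,\dots,t\}$. Logarithms are binary, and $\poly(n)$ denotes a polynomial in the input length.

A clustering assigns each point $p$ to a center $\varphi(p)$. Its cost is $\sum_p d(p,\varphi(p))^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means.

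\begin{definition}
A clustering is \emph{$\delta$-fair} if every cluster $S$ satisfies
\[
(1-\delta)\beta_i|S|\le|S\cap P_i|\le(1+\delta)\alpha_i|S|\qquad\text{for all }i\in[\ell].
\]
It is \emph{fair} if it is $0$-fair. The quotas are \emph{feasible} if a fair clustering exists. We denote by $\OPT$ the minimum cost of a fair clustering with at most $k$ centers.
\end{definition}

\begin{observation}\label{obs:merge}
Merging clusters of a $\delta$-fair clustering gives a $\delta$-fair clustering.
\end{observation}

This follows by adding the inequalities. Under an $(a,b)$-rule the quotas are always feasible, since the single cluster $P$ is fair.

In \textsc{Multicolored Clique}, we are given an $h$-partite graph with parts of size $D$, and we ask for a clique with one vertex from each part. This problem is W[1]-hard parameterized by $h$~\cite{FHRV}. Our lower bounds are stated for deterministic algorithms. We use ETH in the following standard form.

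\begin{proposition}[\cite{IPZ}, see also \cite{CHKX}]\label{prop:eth}
Under ETH there are constants $c_0,c_1,c_2>0$ such that:
\begin{enumerate}
\item \textsc{3-Sat} with $N$ variables and at most $c_2N$ clauses has no $O(2^{c_1N})$-time algorithm;
\item \textsc{Multicolored Clique} has no algorithm with running time $f(h)\,D^{c_0h+O(1)}$.
\end{enumerate}
\end{proposition}

The second item follows from the first. Split the clauses into $h$ blocks, let the vertices of a part be the satisfying partial assignments of a block, and join consistent assignments. Then $D=2^{O(N/h)}$, and one takes $h$ to be a large constant.

\section{Our Techniques}\label{sec:tech}

Both sides of the trade-off come from studying the vector $(N_1,\dots,N_k)$ of cluster sizes. If every $N_j$ is known up to a factor $1+\delta$, one flow computation gives a cheap $\delta$-fair clustering.

\subsection{The Algorithm}

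We start from an unconstrained clustering. Suppose that the fair optimum changes the size of one of its clusters by a fraction $\eta$. Then moving that entire cluster to its neighbor costs only about $\OPT/\eta$. We perform all such merges, in an order that keeps their total cost under control. Afterwards, all sizes are known up to a factor $1\pm\eta$. With $\eta\approx1/\Delta$, about $1/(\Delta\delta)$ guesses per cluster remain.

\subsection{The Lower Bounds}

\paragraph{Groups as clauses.}
A group with $T$ points and upper quota $q$ fits into the clusters only if $\sum_j\floor{qN_j}\ge T$. Write $N_j=B_j+x_j$, where $B_j$ is a large base size and $x_j$ is a small offset. If $qB_j$ is far from an integer, the $j$-th term does not depend on $x_j$. If $qB_j$ is slightly below an integer, the term increases by one when $x_j$ passes a threshold. Thus one group can express a clause such as ``$x_1\ge5$ or $x_7\ge12$''. The base sizes are so large that merging two clusters is expensive, while adjusting the offsets is cheap.

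\paragraph{Universal base sizes.}
All groups share the same base sizes, and each group has only one number $q$ with which to describe its clause. If the offsets range over $D$ values, a threshold requires the fractional part of $qB_j$ to be set with precision about $1/D$. Doing this independently for all $k$ clusters requires base sizes $D^{\Omega(k)}$, which is useless for a parameterized reduction. However, a clause needs high precision in at most six coordinates, and constant precision in the others. We construct base sizes $f(k)D^{O(1)}$ that allow this for every choice of six coordinates. Their leading digits grow geometrically and set all fractional parts roughly. Their other digits form a Vandermonde matrix, and polynomial interpolation corrects the six chosen coordinates without disturbing the rest.

\paragraph{Prescribed rules and few groups.}
Under an $(a,b)$-rule, we cannot choose the quotas directly. We therefore add one distant location that holds almost all points, and tune the quotas through its composition. To use only $O_k(\log n)$ groups, we store many bits in the digits of each offset. A quota with three nonzero digits then reads three chosen bits of every offset at once.

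\section{Algorithms for Any Number of Groups}\label{sec:alg}

This section proves Theorem~\ref{thm:alg} and Proposition~\ref{prop:easy}. Both start from the standard reduction to the centers of an unconstrained solution~\cite{Bercea,Bera}.

Compute in polynomial time a set $V$ of at most $k$ centers that is an $O(1)$-approximation for the unconstrained problem~\cite{JV,GT}. Let $v(p)$ be the center of $V$ nearest to $p$, with ties broken by a fixed order, and let $n_v$ be the number of points with $v(p)=v$. Discard the centers with $n_v=0$. Then $\sum_pd(p,v(p))^z=O(\OPT)$.

\begin{lemma}\label{lem:vanilla}
There is a fair assignment $\varphi^*:P\to V$ with $\Lambda^*:=\sum_pd(v(p),\varphi^*(p))^z=O(\OPT)$.
\end{lemma}

\begin{proof}
Move each center of an optimal fair clustering to its nearest point of $V$. The result is fair by Observation~\ref{obs:merge}. If $p$ was assigned to $o$, then $d(o,V)\le d(o,p)+d(p,v(p))$. Hence $d(v(p),\varphi^*(p))\le2d(p,v(p))+2d(p,o)$.
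\end{proof}

Either $\Lambda^*=0$, or $d(u,v)^z\le\Lambda^*\le n\,d(u,v)^z$ for some $u,v\in V$. By trying $O(k^2\log n)$ values, we may assume that we know a number $\Lambda\in[\Lambda^*,2\Lambda^*]$.

\subsection{Merging Centers}

Assume that $\Delta\ge2k^3$, and put $\eta=k^3/\Delta\le1/2$. We maintain a partition of $V$ into \emph{blocks}, each with a representative. Initially all blocks are singletons. For a block $U$, let $n_U=\sum_{v\in U}n_v$, and let $g_U=d(U,V\setminus U)$ be its \emph{gap}, with $g_V=\infty$. We call $U$ \emph{light} if $n_Ug_U^z\le\Lambda/\eta$.

While a light block exists, pick a light block $U$ of smallest gap, and merge it into a block $U'$ with $d(U,U')=g_U$. The new block keeps the representative of $U'$. We call $g_U$ the \emph{length} of this merge. At the end, let $\psi^*(p)$ be the representative of the block that contains $\varphi^*(p)$.

\begin{lemma}\label{lem:blocks}
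The assignment $\psi^*$ is fair and has cost $O(\Delta)\OPT$. For every final block $U$, the size of its cluster lies in $[(1-\eta)n_U,(1+\eta)n_U]$.
\end{lemma}

\begin{proof}
Fairness follows from Observation~\ref{obs:merge}. Consider a final block $U\ne V$. A point with exactly one of $v(p),\varphi^*(p)$ in $U$ contributes at least $g_U^z$ to $\Lambda^*$. Since $U$ is not light, there are at most $\Lambda/g_U^z<\eta n_U$ such points. This gives the size bound, which is trivial for $U=V$.

Next we show that the merge lengths do not decrease. Merging $U$ into $U'$ does not change the other blocks or their gaps. Suppose that $U\cup U'$ is light and has a gap $g<g_U$. Then this gap is attained in $U'$, so $g_{U'}=g$. But then $U'$ was light, contrary to the choice of $U$.

For $v\in V$, let $\lambda_v$ be the length of the last merge in which $v$ belonged to the picked block, or $0$ if there is none. Right after that merge, the block of $v$ is spanned by fewer than $k$ edges of length at most $\lambda_v$. Its representative never changes again. Thus, if $U$ is the final block of $v$ and $u$ is its representative, then
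\[
d(v,u)\le k\lambda_v,\qquad n_v\lambda_v^z\le\Lambda/\eta,\qquad d(v,V\setminus U)\ge\lambda_v .
\]

We now bound $\sum_pd(v(p),\psi^*(p))^z$. The points with $v(p)$ and $\varphi^*(p)$ in the same block contribute at most $\sum_vn_v(k\lambda_v)^z\le k^3\Lambda/\eta=\Delta\Lambda$. For any other point, $\lambda_{\varphi^*(p)}\le d(v(p),\varphi^*(p))$, and therefore $d(v(p),\psi^*(p))\le(k+1)\,d(v(p),\varphi^*(p))$. These points contribute at most $(k+1)^2\Lambda^*\le2\Delta\Lambda^*$. The cost bound follows from Lemma~\ref{lem:vanilla} and the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

If $\Delta\ge2k^3$, we use the representatives as centers, with the size ranges of Lemma~\ref{lem:blocks}. Otherwise we use all of $V$, with the size range $[0,n]$, and put $\psi^*=\varphi^*$.

Partition the integers in each range that are at most $n$ greedily into \emph{windows} $[N^-,N^+]$ with $N^+\le(1+\delta)N^-$. In the first case, $(1+\eta)/(1-\eta)\le1+4\eta$. So each center has $O(1+\eta/\delta)$ windows, and only one if $\Delta\delta\ge4k^3$. In the second case, each center has $O(\log n/\delta)=O(k^3\log n/(\Delta\delta))$ windows.

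For every choice of one window $[N_j^-,N_j^+]$ per center $j$, we find a cheapest assignment in which
\begin{itemize}
\item center $j$ receives between $N_j^-$ and $N_j^+$ points, and
\item between $\ceil{\beta_iN_j^-}$ and $\floor{\alpha_iN_j^+}$ of them belong to $P_i$, for every $i$.
\end{itemize}
This is a minimum-cost flow problem with integer bounds, in which a point of $P_i$ reaches center $j$ through a node $(i,j)$. Such networks also appear in~\cite{Bercea}. We return the cheapest assignment found over all guesses.

Every assignment found is $\delta$-fair, because $N_j^+\le(1+\delta)N_j^-$. For the right guesses, $\psi^*$ is a feasible flow, so the output costs $O(\Delta)\OPT$. If $\delta\le1/n$, all windows are singletons and the output is fair. The running time follows from the number of windows and the bound $(\log n)^k\le k^{O(k)}n$.\qed

\subsection{Proof of Proposition~\ref{prop:easy}}

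By Lemma~\ref{lem:vanilla}, it suffices to find a cheapest fair assignment to $V$. Guess the residue $t_j$ of each cluster size modulo $q$, and write the size as $N_j=qy_j+t_j$. The bounds
\[
\ceil{\beta_iN_j}=\beta_iqy_j+\ceil{\beta_it_j}\qquad\text{and}\qquad\floor{\alpha_iN_j}=\alpha_iqy_j+\floor{\alpha_it_j}
\]
are linear in $y_j$. Thus the flow problem above, with $N_j^-=N_j^+=N_j$, is a mixed-integer program with at most $k$ integer variables. It can be solved in time $k^{O(k)}\poly(n)$~\cite{Lenstra,Kannan}. As in~\cite{BFS}, once the integer variables are fixed, there is an integral optimal flow.

If $a=1$ or $b=1$, group $i$ must have share exactly $\pi_i$ in every cluster, since the shares sum to one. So we may take $\alpha_i=\beta_i=\pi_i$. Every cluster size is then a multiple of the least common denominator $q$ of the $\pi_i$, and no residue has to be guessed.\qed

\section{From Floor Systems to Fair Clustering}\label{sec:embed}

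Our reductions pass through the following promise problem.

\begin{definition}\label{def:floor}
A \emph{floor system} has integer parameters $K\ge2$, $X\ge1$, $Q\ge16$, $Y\ge2X$ and $m\ge1$, and at most $m$ constraints on a vector $x\in\mathbb R^K$. A constraint consists of
\begin{itemize}
\item a rational \emph{slope} $\sigma\in[1/(QY),1]$ and rational \emph{phases} $\phi_1,\dots,\phi_K\in[-1,1]$;
\item a nonempty set $J\subseteq[K]$ with $|J|\le6$, and an integer $r$ with $|r|\le X+K$.
\end{itemize}
Its \emph{tolerances} are $e_j=1/Q$ for $j\in J$ and $e_j=1/8$ for $j\notin J$. The vector $x$ satisfies the constraint \emph{strongly} if $\sum_j\floor{\sigma x_j+\phi_j-e_j}\ge r$, and \emph{weakly} if $\sum_j\floor{\sigma x_j+\phi_j+e_j}\ge r$.

A system is a \emph{yes-system} if some $x\in\mathbb Z_{\ge0}^K$ with $\sum_jx_j=X$ satisfies all constraints strongly. It is a \emph{no-system} if no $x\in[-Y,Y]^K$ with $\sum_jx_j=X$ satisfies all constraints weakly.
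\end{definition}

The goal of this section is the next theorem.

\begin{theorem}\label{thm:embed}
For every relaxed rule there is a positive integer $C$ with the following property. Given a floor system, put
\[
M=256K^5,\qquad G=Cm,\qquad W=C\,G\,Q\,X\,K\,M^K .
\]
For every integer $n\ge YW^9$, one can construct an instance on the line under this rule, with $n$ points, at most $m+1$ disjoint groups and $k=K+1$, such that:
\begin{enumerate}
\item for a yes-system, some fair clustering with $k$ centers at input points has cost at most $W$;
\item for a no-system and $\delta\le1/(YW^9)$, every $\delta$-fair clustering, with any number of arbitrary centers, has cost at least $Y/8$.
\end{enumerate}
The construction takes time polynomial in $n$ and the length of the system.
\end{theorem}

\subsection{Universal Base Sizes}

Let $\|t\|$ be the distance from a real number $t$ to the nearest integer. We begin with a classical fact about rapidly growing sequences.

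\begin{observation}\label{obs:lacunary}
Let $R\ge2$, and let $u_1,\dots,u_p>0$ satisfy $u_{i+1}\ge Ru_i$. For all reals $q_0,t_1,\dots,t_p$ there is $q\in[q_0,q_0+2/u_1]$ with $\|qu_i-t_i\|\le2/R$ for every $i$.
\end{observation}

\begin{proof}
Start with $q=q_0$. For $i=1,\dots,p$, increase $q$ by less than $1/u_i$ so that $qu_i-t_i$ becomes an integer. The total increase is at most $2/u_1$, and the increase after step $i$ is at most $2/(Ru_i)$.
\end{proof}

Put $W_i=YW^{i+1}$ for $0\le i\le6$, and define the \emph{base sizes}
\[
B_j=\sum_{i=0}^5j^{\,i}\,W_i+M^jW_6\qquad(j\in[K]).
\]

\begin{lemma}\label{lem:phase}
Let $q_0,\psi_1,\dots,\psi_K$ be rational, and let $J\subseteq[K]$ satisfy $|J|\le6$. One can compute a rational $\tilde q\in[q_0,q_0+2/W_0]$ such that
\[
\|\tilde qB_j-\psi_j\|\le
\begin{cases}
14M^K/W&\text{if }j\in J,\\
14M^K/W+1/16&\text{if }j\notin J.
\end{cases}
\]
\end{lemma}

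\begin{proof}
Apply Observation~\ref{obs:lacunary} to $M,M^2,\dots,M^K$. We obtain a number $t_6$ and numbers $\xi_j\in[-2/M,2/M]$ such that $t_6M^j+\xi_j-\psi_j$ is an integer for every $j$.

Let $L(u)=\sum_{i=0}^5t_iu^i$ be the Lagrange polynomial with $L(j)=\xi_j$ for $j\in J$. Each basis polynomial has absolute value at most $K^5$ on $[K]$. So $|L(j)|\le12K^5/M$ for all $j\in[K]$. Consequently $\|L(j)+t_6M^j-\psi_j\|$ is zero for $j\in J$, and is at most $(12K^5+2)/M\le1/16$ for the other $j$.

Now apply Observation~\ref{obs:lacunary} to $W_0,\dots,W_6$. We obtain $\tilde q\in[q_0,q_0+2/W_0]$ with $\|\tilde qW_i-t_i\|\le2/W$ for $0\le i\le6$. The number $B_j$ is a combination of the seven numbers $W_i$ with positive integer coefficients at most $M^K$. Hence $\|\tilde qB_j-L(j)-t_6M^j\|\le14M^K/W$.
\end{proof}

\subsection{The Construction}

Let $(a,b)$ be the rule. If $b<\infty$, we encode the constraints by upper quotas and put $s=1$ and $\kappa=b$. Otherwise $a>0$; we then use lower quotas and put $s=-1$ and $\kappa=a$. We call $\kappa\pi_i$ the \emph{active quota} of group $i$. Since $a<1<b$, we can fix $\nu\in(0,1/4]$ with
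\begin{equation}\label{eq:nu}
a\le1-2\nu\qquad\text{and}\qquad1/(1-\nu)\le b .
\end{equation}
The constant $C$ is chosen sufficiently large in terms of $\kappa$ and $\nu$.

The points lie at the \emph{near locations} $1,\dots,K$ and at the \emph{far location} $K+Y$. A vector $x\in[-Y,Y]^K$ corresponds to the sizes
\[
N_j(x)=B_j+sGx_j
\]
of the near clusters. Put $B=YW^8$. Then $YW/2\le N_j(x)\le B$. If $\sum_jx_j=X$, then also $\sum_jN_j(x)\le7KM^KYW^7+GX\le B$. Note that $n\ge WB$.

\paragraph{The groups.}
There is one group for each constraint, and one \emph{filler} group. Consider a constraint $(\sigma,\phi,J,r)$. Let $\tilde q$ be given by Lemma~\ref{lem:phase} for $q_0=\sigma/G$ and $\psi_j=s\phi_j$. Let $A_j$ be the integer nearest to $s\tilde qB_j-\phi_j$. The group of this constraint has $\ceil{\tilde qn/\kappa}$ points. Its active quota $q$ therefore lies in $[\tilde q,\tilde q+\kappa/n]$, and so
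\begin{equation}\label{eq:q}
\frac1{GQY}\le q\le\frac2G,\qquad qN_j(x)\ge\frac{W}{2GQ}\ge\frac{7KX}{\nu}.
\end{equation}
The active quotas of the constraint groups sum to at most $2/C\le\nu$. These groups contain at most $2n/(C\kappa)\le\nu n$ points in total. The remaining points, at least $(1-\nu)n$ of them, form the filler group.

The next lemma links the quotas to the constraints.

\begin{lemma}\label{lem:link}
Fix a constraint. Let $x\in[-Y,Y]^K$ and $|q'-q|\le1/(WB)$. Then for every $j$,
\[
\bigl|sq'N_j(x)-(A_j+\sigma x_j+\phi_j)\bigr|\le e_j .
\]
\end{lemma}

\begin{proof}
The difference equals
\[
(s\tilde qB_j-A_j-\phi_j)+(\tilde qG-\sigma)x_j+s(q'-\tilde q)N_j(x).
\]
Lemma~\ref{lem:phase} bounds the first term. In absolute value, the second is at most $2GY/W_0=2G/W$, and the third is at most $(\kappa+1)/W$. Finally, $(14M^K+2G+\kappa+1)/W\le1/Q\le1/16$.
\end{proof}

\paragraph{Placing the points.}
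Let $x^0=(X,0,\dots,0)$. For each constraint, place $s(A_1+r)$ points of its group at location $1$, and $sA_j$ points at each near location $j\ge2$. Add filler points until each near location $j$ holds $N_j(x^0)$ points. Put all remaining points at the far location.

We check that this is possible. By Lemma~\ref{lem:link}, the number of points of a constraint group at location $j$ differs from $qN_j(x^0)$ by at most $(X+2)+|r|\le7KX$. By~\eqref{eq:q}, it is within a factor $1\pm\nu$ of $qN_j(x^0)$. So it is positive, and the constraint groups together fill at most a $2\nu$ fraction of the location.

The near locations hold at most $2qB$ points of a constraint group, whose size is $qn/\kappa$. This is a fraction of at most $2\kappa/W\le\nu$. They hold at most $B\le n/W$ filler points, which is also at most a $\nu$ fraction of that group. Hence the far location holds at least a $1-\nu$ fraction of every group. The share of group $i$ there lies in $[(1-\nu)\pi_i,\pi_i/(1-\nu)]$. By~\eqref{eq:nu}, we obtain the following.

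\begin{observation}\label{obs:far}
The points at the far location form a fair cluster.
\end{observation}

\subsection{Proof of Theorem~\ref{thm:embed}}

\paragraph{Yes-systems.}
Let $x$ be a solution as in Definition~\ref{def:floor}. We open a center at each location, keep the far cluster, and give near cluster $j$ the size $N_j=N_j(x)$.

Fix a constraint, and let $u=\sum_j(\floor{sqN_j}-A_j)-r$. By Lemma~\ref{lem:link} and strong satisfaction, $u\ge0$. Also $u\le\sum_j(x_j+2)+|r|\le2X+3K$. We assign $s(\floor{sqN_1}-u)$ points of its group to cluster $1$, and $s\floor{sqN_j}$ points to cluster $j\ge2$. These numbers sum to $s(\sum_jA_j+r)$, which is the number of near points of the group.

For $s=1$ the count in cluster $j$ is at most $qN_j$, and for $s=-1$ it is at least $qN_j$. So the active quota holds. The count differs from $qN_j$ by at most $u+1\le7KX$, so by~\eqref{eq:q} it is within a factor $1\pm\nu$ of $qN_j$. For $s=1$, the lower quota therefore holds because $(1-\nu)b\ge a$. For $s=-1$, the upper quota is $1$.

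The near filler points complete the clusters to their sizes. Their number is right because $\sum_jN_j(x)=\sum_jN_j(x^0)$. The filler has a share in $[1-2\nu,1]$ in each near cluster, and a share in $[1-\nu,1]$ overall. Its quotas hold by~\eqref{eq:nu}. Together with Observation~\ref{obs:far}, this shows that the clustering is fair.

For a constraint group, the counts in cluster $j$ and at location $j$ differ by at most $(X+2)+u+|r|\le7KX$. For the filler, they differ by at most $GX+7mKX$. So the clustering can be realized by moving at most $K(14mKX+GX)\le15GK^2X$ points, each over a distance less than $K$. Its cost is at most $15GK^4X\le W$.

\paragraph{No-systems.}
Suppose that a $\delta$-fair clustering costs less than $Y/8$. Move each center to its nearest location, and merge the clusters at each location. The result is $\delta$-fair by Observation~\ref{obs:merge}.

If a point at location $i$ is now assigned to location $j\ne i$, its original center was at distance at least $|i-j|/2$ from it. Hence fewer than $Y/2$ points are assigned away from their own location, and none is assigned between the far location and a near one. So the near clusters have sizes $N_j(x)$ for a real vector $x$ with $\sum_jx_j=X$ and $|x_j|\le X+Y/2\le Y$.

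Fix a constraint, and let $T_j$ be the number of points of its group in near cluster $j$. Put $q'=(1+s\delta)q$, so that $|q'-q|\le\delta\le1/(WB)$. The relaxed active quota says $sT_j\le sq'N_j(x)$. Since $T_j$ is an integer, Lemma~\ref{lem:link} gives
\[
\sum_jA_j+r=\sum_jsT_j\le\sum_j\floor{sq'N_j(x)}\le\sum_jA_j+\sum_j\floor{\sigma x_j+\phi_j+e_j}.
\]
Thus $x$ satisfies every constraint weakly, which is impossible in a no-system.\qed

\section{Hard Floor Systems and the Lower Bounds}\label{sec:hard}

We now build floor systems from \textsc{Multicolored Clique} and from \textsc{3-Sat}. Each reduction fixes an integer $H\ge8K$ and sets $Q=2H^2$.

\subsection{Clauses}

Let $\sigma$ be a slope, let $I\in[0,X]$ be an integer, and let $\tau_j\in[0,H/8]$ for $j\in J$, where $1\le|J|\le6$. The \emph{clause} $\bigvee_{j\in J}[w_j\ge\tau_j]$ with slope $\sigma$ and \emph{offset} $I$ is the constraint given by
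\[
\phi_j=-\frac{\tau_j}H+\frac1Q\quad(j\in J),\qquad\phi_j=\frac12\quad(j\notin J),\qquad r=I+1-|J| .
\]

\begin{lemma}\label{lem:clause}
Suppose that $\sigma x_j=I_j+w_j/H$ for all $j\in[K]$, where the $I_j$ are integers with sum $I$ and $|w_j|\le H/8$. Then $x$ satisfies the clause strongly if and only if $w_j\ge\tau_j$ for some $j\in J$. It satisfies the clause weakly if and only if $w_j\ge\tau_j-1/H$ for some $j\in J$.
\end{lemma}

\begin{proof}
For $j\notin J$, we have $\sigma x_j+\phi_j\pm e_j\in[I_j+1/4,I_j+3/4]$, so the floor is $I_j$. For $j\in J$, the argument of the floor is $I_j+(w_j-\tau_j)/H$ in the strong case and $I_j+(w_j-\tau_j+1/H)/H$ in the weak case. The floor is $I_j$ if the stated inequality holds, and $I_j-1$ otherwise. The sum of the floors reaches $r$ exactly when one of these inequalities holds.
\end{proof}

A first use of clauses is to make the range $Y$ arbitrarily large. This is what produces the approximation gap.

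\begin{lemma}\label{lem:range}
For every $Y\ge2X$ there are at most $K\log Y$ clauses with the following properties for vectors $x$ with $\sum_jx_j=X$. Every $x\ge0$ satisfies them strongly. If $x\in[-Y,Y]^K$ satisfies them weakly, then $x\in[-2X,2X]^K$.
\end{lemma}

\begin{proof}
Let $R_i=2^{i+1}X$, and let $p\ge0$ be minimal with $R_p\ge Y$. For each $i\in[p]$ and $j\in[K]$, add the clause $[w_j\ge0]$ with offset $0$ and slope $1/(8R_i)\ge1/(16Y)$.

If $x\in[-R_i,R_i]^K$, Lemma~\ref{lem:clause} applies with $I_j=0$ and $w_j=Hx_j/(8R_i)$. This proves the first property. Weak satisfaction gives $x_j\ge-8R_i/H^2$ for all $j$. Hence $|x_j|\le X+8KR_i/H^2\le R_i/4+R_i/4=R_{i-1}$. Induction from $i=p$ down to $i=1$ proves the second property.
\end{proof}

A \emph{core} is a floor system with $Y=2X$. Its \emph{weight} is $S=m_0QX$, where $m_0\ge1$ is its number of constraints.

\begin{lemma}\label{lem:gap}
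Fix a relaxed rule and rational $0\le\rho<\theta\le1$. There is a computable function $g$ such that every core of weight $S$, with $Q=2H^2$ and $H\ge8K$, can be turned into an instance on the line with
\[
k=K+1,\qquad X\le n\le g(K)\,S^{11/(\theta-\rho)},\qquad\ell\le m_0+K\log n+1 .
\]
The construction takes time polynomial in $n$ and the length of the core. The cost of any $(n^\rho,n^{-\theta})$-approximation, with any number of centers, distinguishes yes-cores from no-cores.
\end{lemma}

\begin{proof}
For a power of two $n\ge2$, put $m=m_0+K\log n$, and define $W$ as in Theorem~\ref{thm:embed}. Then $W\le g_0(K)\,S\log n$ for a computable function $g_0$. Take the least such $n$ with $n^{\theta-\rho}\ge10W^{10}$. Since $(\log n)^{10}\le n^{(\theta-\rho)/11}$ for large $n$, this $n$ obeys the stated bounds.

Put $Y=\ceil{9Wn^\rho}$. Then $Y\ge2X$ and $YW^9\le n^\theta\le n$. Add the clauses of Lemma~\ref{lem:range} to the core. We obtain a system with range $Y$, at most $m$ constraints, and the same answer as the core. Apply Theorem~\ref{thm:embed}. For a yes-core, the approximation costs at most $n^\rho W<Y/8$. For a no-core, it costs at least $Y/8$, because $n^{-\theta}\le1/(YW^9)$.
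\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Take an instance of \textsc{Multicolored Clique} with $h$ parts, each identified with $\{0,\dots,D-1\}$, where $D\ge2$. The core has $K=2h$ coordinates, named $u$ and $\bar u$ for $u\in[h]$. Put $X=h(D-1)$ and $H=16(X+1)$. All clauses have slope $1/H$ and offset $0$. For $x\in[-2X,2X]^K$, Lemma~\ref{lem:clause} therefore applies with $w=x$. The clauses are:
\begin{enumerate}
\item $[w_j\ge0]$ for every coordinate $j$;
\item $[w_u\ge t]\vee[w_{\bar u}\ge D-t]$ for every $u\in[h]$ and $t\in[D-1]$;
\item $[w_u\ge p+1]\vee[w_{\bar u}\ge D-p]\vee[w_v\ge p'+1]\vee[w_{\bar v}\ge D-p']$ whenever $u\ne v$ and vertex $p$ of part $u$ is not adjacent to vertex $p'$ of part $v$.
\end{enumerate}

If $(p_u)_{u\in[h]}$ is a clique, set $x_u=p_u$ and $x_{\bar u}=D-1-p_u$. The first two literals of a clause of the third kind then say that $p_u\ne p$, and the last two say that $p_v\ne p'$. So all clauses hold strongly.

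Conversely, let $x\in[-2X,2X]^K$ have sum $X$ and satisfy all clauses weakly. Put $\xi_j=\floor{x_j+1/H}$. The thresholds are integers, so $w=\xi$ makes every disjunction true. Moreover, $\sum_j\xi_j\le X+K/H<X+1$.

The first clauses give $\xi\ge0$. The second give $\xi_u+\xi_{\bar u}\ge D-1$: if $\xi_u\le D-2$, take $t=\xi_u+1$. As $\sum_j\xi_j\le X$, we get $\xi_{\bar u}=D-1-\xi_u$ for every $u$. The third clauses now say that the vertices $\xi_u$ form a clique.

So we have a yes-core if there is a clique, and a no-core otherwise. Its weight is $O(h^5D^5)$. Lemma~\ref{lem:gap} gives an instance with $k=2h+1$ and $n\le g_1(h)\,D^{55/(\theta-\rho)}$, for a computable function $g_1$. This is a parameterized reduction, and W[1]-hardness follows.

An algorithm with running time $f(k)\,n^{c(\theta-\rho)k+O(1)}$ would solve \textsc{Multicolored Clique} in time $f'(h)\,D^{165ch+O(1)}$. For $c=c_0/165$, this contradicts Proposition~\ref{prop:eth}.\qed

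\medskip
Corollary~\ref{cor:threshold} follows. For $\rho\ge\theta$, use Theorem~\ref{thm:alg}. For $\rho<\theta$, use Theorem~\ref{thm:hard} with $(\rho+\theta)/2$ in place of $\rho$, which absorbs the constant factor.

\subsection{Proof of Theorem~\ref{thm:few}}

Take a \textsc{3-Sat} formula with $N$ variables and at most $c_2N$ clauses. Let $h$ be a constant to be fixed later, and put $t=\ceil{N/h}$. After adding dummy variables, we name the variables $b_{u,i}$ for $u\in[h]$ and $0\le i<t$, and write $b_{\bar u,i}=1-b_{u,i}$. We use $K=2h$ coordinates as before, and set
\[
H=64K,\qquad X=h\sum_{i<t}H^i\le KH^{t-1}.
\]
The \emph{encoding} of a truth assignment is the vector with $x_j=\sum_{i<t}b_{j,i}H^i$. Its coordinates sum to $X$.

\paragraph{Forcing an encoding.}
For each $i\in[t]$, we add the clauses $[w_j\ge0]$ for all coordinates $j$, and $[w_u\ge1]\vee[w_{\bar u}\ge1]$ for all $u\in[h]$. They have slope $H^{-i}$ and offset $h\sum_{p=i}^{t-1}H^{p-i}$. We call them the \emph{format clauses} of level $i$.

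\begin{lemma}\label{lem:format}
Every encoding satisfies the format clauses strongly. If $x\in[-2X,2X]^K$ has sum $X$ and satisfies them weakly, then $x$ is within $1/32$ of an encoding in every coordinate.
\end{lemma}

\begin{proof}
Suppose that complementary bits have been chosen in all positions $p\ge i$, and that the remainders $y_j=x_j-\sum_{p\ge i}b_{j,p}H^p$ satisfy
\begin{equation}\label{eq:inv}
|y_j|\le2KH^{i-1}\qquad\text{for all }j.
\end{equation}
If $i\ge1$, Lemma~\ref{lem:clause} applies to level $i$ with $I_j=\sum_{p\ge i}b_{j,p}H^{p-i}$ and $w_j=y_j/H^{i-1}$. Indeed, the $I_j$ sum to the offset because the bits are complementary, and $|w_j|\le2K\le H/8$. An encoding, with its own bits, satisfies~\eqref{eq:inv} and $w_j\ge b_{j,i-1}$. This proves the first claim.

For the second claim, we establish~\eqref{eq:inv} for $i=t,t-1,\dots,0$. It holds for $i=t$ since $|x_j|\le2X$. Suppose that it holds for some $i\ge1$. Weak satisfaction of level $i$ lets us choose complementary bits in position $i-1$ with $w_j\ge b_{j,i-1}-1/H$ for all $j$. The new remainders are at least $-H^{i-2}$, and their sum is $h\sum_{p<i-1}H^p\le KH^{i-2}$. So each has absolute value at most $2KH^{i-2}$. For $i=0$, the bound in~\eqref{eq:inv} is $2K/H=1/32$.
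\end{proof}

\paragraph{Checking the formula.}
Consider a clause of the formula on the variables $b_{u_1,i_1}$, $b_{u_2,i_2}$ and $b_{u_3,i_3}$. For a truth assignment, define
\[
\sigma=\sum_{e=1}^32^{e-1}H^{-i_e-1},\qquad
v_j=\sum_{e=1}^32^{e-1}b_{j,i_e},\qquad
I_j=\sum_{e=1}^32^{e-1}\sum_{p>i_e}b_{j,p}H^{p-i_e-1}.
\]
The $I_j$ are integers. By complementarity, their sum $I$ does not depend on the assignment, and $v_{\bar u}=7-v_u$. If $x$ is the encoding plus a vector $y$ with $|y_j|\le1/32$, then $\sigma x_j=I_j+w_j/H$, where
\[
w_j=v_j+\sum_{e=1}^32^{e-1}\sum_{p<i_e}b_{j,p}H^{p-i_e}+H\sigma y_j .
\]
The middle term lies in $[0,14/H]$, and the last has absolute value at most $7/32$. Since $H\ge128$, we get $|w_j-v_j|\le1/3$. If $y=0$, we also have $w_j\ge v_j$.

The value of $b_{u_e,i_e}$ is the $e$-th binary digit of $v_{u_e}$. Let $U=\{u_1,u_2,u_3\}$. For every tuple $(p_u)_{u\in U}\in\{0,\dots,7\}^U$ whose digits falsify the clause of the formula, we add
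\[
\bigvee_{u\in U}\bigl([w_u\ge p_u+1]\vee[w_{\bar u}\ge8-p_u]\bigr)
\]
with slope $\sigma$ and offset $I$. There are at most $8^3$ such clauses, each with at most six literals. By Lemma~\ref{lem:clause}, weak satisfaction implies $(v_u)_{u\in U}\ne(p_u)_{u\in U}$. For $y=0$, this inequality in turn implies strong satisfaction.

All slopes lie in $[H^{-t},1]$, where $H^{-t}\ge1/(HX)$, and all offsets lie in $[0,X]$. So we have a valid core. By Lemma~\ref{lem:format}, it is a yes-core if the formula is satisfiable, and a no-core otherwise.

\paragraph{The parameters.}
The core has $m_0=O(ht)$ constraints. We may assume that $\epsilon$ is rational. Apply Lemma~\ref{lem:gap} with $\rho=1-\epsilon$ and $\theta=1$. Then $k=2h+1$ and
\[
t-1\le\log n\le\frac{11}{\epsilon}\cdot\frac{N\log(128h)}{h}+O_{h,\epsilon}(\log N).
\]
The lower bound on $\log n$ gives $\ell\le\gamma\log n$, for a constant $\gamma$ depending on $h$.

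The construction, followed by an $O(n^c)$-time approximation, decides the formula in time $O(n^{c'})$, where $c'$ does not depend on $h$. For a large enough constant $h$, this is $O(2^{c_1N})$, contradicting Proposition~\ref{prop:eth}. The last statement of the theorem follows because $2^{o(\ell)}=n^{o(1)}$ on these instances.\qed

\section{Conclusions and Open Questions}\label{sec:concl}

For disjoint groups, we have determined the trade-off between running time, approximation factor and relative violation on the polynomial scale. Under ETH, factor $n^\rho$ with violation $n^{-\theta}$ takes time $n^{\Theta((\theta-\rho)k)}$ for $\rho<\theta$, up to factors $f(k)\,\poly(n)$. The lower bound holds on the line and under every relaxed rule, so neither simple geometry nor standard quotas avoid it.

Several questions remain. First, we determine the exponent only up to a constant factor. Can a constant-factor approximation with exact fairness be computed in time $f(k)\,n^{(1-\epsilon)k}$? Second, is there a constant-factor approximation in time $f(k)\,2^{O(\ell)}\,\poly(n)$? By Theorem~\ref{thm:few}, this dependence on $\ell$ would be optimal. Finally, Proposition~\ref{prop:easy} and Theorem~\ref{thm:hard} show that the complexity depends on the arithmetic of the quotas. It would be interesting to characterize all families of quotas for which fair assignment is FPT in $k$.

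\end{document}
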